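\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf A Short Proof of the Characterization of\\ Convex Independent Set Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the independent set game on a simple graph without isolated vertices, a coalition of edges earns the largest number of pairwise non-adjacent vertices all of whose edges it contains.
Xiao, Wang and Fang proved that this game is convex exactly when each non-pendant edge shares an endpoint with a pendant edge.
We give a short, self-contained proof.
Their condition says that the inclusion-minimal vertex stars are pairwise disjoint.
If they are, the game just counts the minimal stars in a coalition, and so it is convex.
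Conversely, in a convex game, deleting one edge from each member of a largest family of disjoint minimal stars brings the value down to zero, and so no other minimal star exists.
\end{abstract}

\section{Introduction}

A cooperative game specifies the profit that each coalition of players can earn, and asks how the total profit should be divided.
The core consists of the divisions under which every coalition receives at least what it could earn alone.
The core can be empty, but Shapley \cite{Shap71} showed that this never happens when the game is convex, that is, when the profit is a supermodular function of the coalition.

For a game arising from an optimization problem on a graph, one would like to read convexity off the graph.
Okamoto \cite{Okam03} did this for the corresponding property of cost games, concavity, in vertex cover games and coloring games.
Koh and Sanit\`a \cite{KohSani20} did the same for spanning tree games.
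Kumabe and Maehara characterized convexity for $b$-matching games \cite{KM20b} and hypergraph matching games \cite{KM20h}.
Recently, Xiao, Zhang and Fang \cite{XZF26} characterized it for flow games with one arc per player.

This paper concerns the independent set games of Deng, Ibaraki and Nagamochi \cite{DIN99}, defined on simple graphs without isolated vertices.
Xiao, Wang and Fang \cite{XWF21} proved that such a game is convex exactly when each non-pendant edge is incident to a pendant edge.
Theirs is the only complete proof we know of.
For necessity, it distinguishes cases by the number of common neighbors of degree two of the endpoints of an edge.
For sufficiency, it uses two lemmas on the marginal contributions of pendant and non-pendant edges, followed by an exchange argument on maximum independent sets.

We replace these steps by a single criterion: the game is convex exactly when the inclusion-minimal vertex stars are pairwise disjoint.
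Necessity becomes a telescoping sum, and sufficiency becomes inclusion--exclusion for two sets.
The case distinction, the marginal contribution lemmas and the comparison of independent sets of different coalitions all disappear, and no outside result is used.

Several ingredients have appeared before.
The view of the game as a packing problem goes back to \cite{DIN99}.
Shrinking a star to a minimal one is the standard replacement of a vertex by a pendant neighbor, which is also used in \cite{XWF21}.
Our counting formula \eqref{eq:count} is implicit in the population monotonic allocation scheme of Wang, Xiao, Du and Xu \cite[Lemma 8]{WXDX22}; such schemes were studied earlier for convex instances by Liu, Xiao and Fang \cite{LXF21}.
Closest in method is \cite{XZF26}, where supermodularity is applied to a path and a larger coalition (Propositions 1 and 5), and a convex flow game is written as a non-negative combination of unanimity games (Theorem 1).
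Finally, independent set games are special hypergraph matching games.
We have not compared our criterion with the general one in \cite{KM20h}, from which it may follow.
What we contribute is the short proof.

Section \ref{sec:prelim} fixes notation.
Section \ref{sec:main} contains the proof.
Section \ref{sec:relaxed} recovers the companion theorem of \cite{XWF21} on relaxed independent set games.
Section \ref{sec:end} comments on the scope of the argument.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Graphs}

Throughout, $G=(V,E)$ is a finite simple graph without isolated vertices.
We write $G[U]$ for the subgraph induced by $U\subseteq V$, and $\alpha(G)$ for the largest size of an independent set in $G$.
A vertex of degree one is \emph{pendant}, and so is the edge at such a vertex.
Two edges are \emph{incident} if they share an endpoint.

By a \emph{star} we mean the set $\delta(v)$ of \emph{all} edges at some vertex $v$.
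Stars are non-empty, and $\{e\}$ is a star exactly when $e$ is pendant.
For distinct vertices $u$ and $v$,
\begin{equation}
\label{eq:meet}
\delta(u)\cap\delta(v)=
\begin{cases}
\{uv\} & \text{if $u$ and $v$ are adjacent},\\
\emptyset & \text{otherwise}.
\end{cases}
\end{equation}
A star is \emph{minimal} if none of its proper subsets is a star.
Stars are regarded as sets of edges, so the two vertices of a component with a single edge give one and the same star.

\subsection{Cooperative games}

A \emph{cooperative game} $(N,\gamma)$ has a finite set $N$ of players and a function $\gamma:2^N\to\mathbb{R}$ with $\gamma(\emptyset)=0$.
Subsets of $N$ are \emph{coalitions}.
The game is \emph{convex} if
\begin{equation}
\label{eq:convex}
\gamma(S)+\gamma(T)\le\gamma(S\cap T)+\gamma(S\cup T)
\qquad\text{for all } S,T\subseteq N.
\end{equation}
It is \emph{additive} if equality always holds, which means that $\gamma(S)=\sum_{i\in S}\gamma(\{i\})$ for every $S$.

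\section{Convexity of independent set games}
\label{sec:main}

For $F\subseteq E$, let $V\langle F\rangle=\{v\in V:\delta(v)\subseteq F\}$.
The \emph{independent set game} on $G$ is $\Gamma_G=(E,\gamma)$, where $\gamma(F)=\alpha(G[V\langle F\rangle])$.
We begin by restating the game, and then the condition on pendant edges, in terms of minimal stars.

\begin{lemma}
\label{lem:pack}
For every $F\subseteq E$, the value $\gamma(F)$ is the largest number of pairwise disjoint minimal stars contained in $F$.
\end{lemma}

\begin{proof}
By \eqref{eq:meet}, a set of vertices is independent exactly when their stars are pairwise disjoint.
So $\gamma(F)$ is the largest number of pairwise disjoint stars in $F$.
Shrinking each of them to a minimal star keeps them non-empty and disjoint.
\end{proof}

\begin{lemma}
\label{lem:disjoint}
The minimal stars are pairwise disjoint if and only if each non-pendant edge is incident to a pendant edge.
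\end{lemma}

\begin{proof}
By \eqref{eq:meet}, a star properly contained in another star has only one edge.
Hence the minimal stars are the sets $\{e\}$ with $e$ pendant, and the stars with no pendant edge.
Those of the first kind meet no other minimal star.
Those of the second kind have at least two edges, so different vertices give different ones.
Thus two distinct minimal stars meet exactly when there is an edge $uv$ such that neither $\delta(u)$ nor $\delta(v)$ contains a pendant edge.
This says that $uv$ is neither pendant nor incident to a pendant edge.
\end{proof}

\begin{theorem}[Xiao, Wang and Fang \cite{XWF21}]
\label{thm:main}
For a finite simple graph $G$ without isolated vertices, the game $\Gamma_G$ is convex if and only if each non-pendant edge of $G$ is incident to a pendant edge.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:disjoint}, we must show that $\Gamma_G$ is convex if and only if the minimal stars are pairwise disjoint.

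For the ``only if'' part, let $k=\gamma(E)$, and take pairwise disjoint minimal stars $A_1,\dots,A_k$ by Lemma \ref{lem:pack}.
It suffices to show that there is no other minimal star.
Suppose that $B$ is one.
Being minimal, $B$ contains no $A_i$, so we can pick $e_i\in A_i\setminus B$ for each $i$.
Put $F_0=E$ and $F_i=E\setminus\{e_1,\dots,e_i\}$.
Since the $A_i$ are disjoint, $A_i\cup F_i=F_{i-1}$.
Since $A_i$ is minimal, $A_i\cap F_i=A_i\setminus\{e_i\}$ has value $0$, while $A_i$ has value $1$.
So \eqref{eq:convex}, applied to $A_i$ and $F_i$, reads
\[
1+\gamma(F_i)\le\gamma(F_{i-1})\qquad(i=1,\dots,k).
\]
Summing gives $\gamma(F_k)\le\gamma(E)-k=0$.
But $F_k$ contains the star $B$, a contradiction.

For the ``if'' part, let $\mathcal{M}(F)$ be the family of minimal stars contained in $F$.
These are pairwise disjoint, so Lemma \ref{lem:pack} gives
\begin{equation}
\label{eq:count}
\gamma(F)=\lvert\mathcal{M}(F)\rvert\qquad\text{for all } F\subseteq E.
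\end{equation}
Now \eqref{eq:convex} follows from $\mathcal{M}(S)\cap\mathcal{M}(T)=\mathcal{M}(S\cap T)$ and $\mathcal{M}(S)\cup\mathcal{M}(T)\subseteq\mathcal{M}(S\cup T)$.
\end{proof}

The minimal stars also identify the additive instances.

\begin{corollary}[\cite{XWF21}]
For a finite simple graph $G$ without isolated vertices, $\Gamma_G$ is additive if and only if each non-pendant vertex has a pendant neighbor.
\end{corollary}

\begin{proof}
The condition says that every star contains a pendant edge, that is, every minimal star is a singleton.
It is necessary, because a larger minimal star has value $1$ while each of its edges alone has value $0$.
It is sufficient, because by Lemma \ref{lem:pack} it makes $\gamma(F)$ the number of pendant edges in $F$.
\end{proof}

\section{Convexity of relaxed independent set games}
\label{sec:relaxed}

For $F\subseteq E$, let $G[F]$ be the graph formed by the edges in $F$ and their endpoints.
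The \emph{relaxed independent set game} of \cite{XWF21} is $\hat\Gamma_G=(E,\hat\gamma)$, where $\hat\gamma(F)=\alpha(G[F])$.
Lemma \ref{lem:pack} settles this game too.

\begin{theorem}[Xiao, Wang and Fang \cite{XWF21}]
For a finite simple graph $G$ without isolated vertices, $\hat\Gamma_G$ is convex if and only if $G$ has neither a triangle nor a four-vertex path as a subgraph.
In that case $\hat\Gamma_G$ is additive.
\end{theorem}

\begin{proof}
An edge is non-pendant exactly when it lies in a triangle or is the middle edge of a four-vertex path.
So the condition says that all edges are pendant.

For the ``only if'' part, note that $\hat\gamma(\{e\})=1$ for each edge $e$.
Applying \eqref{eq:convex} repeatedly to disjoint coalitions gives $\alpha(G)=\hat\gamma(E)\ge\lvert E\rvert$.
By Lemma \ref{lem:pack}, there are $\lvert E\rvert$ pairwise disjoint stars.
They must be the singletons of $E$, so all edges are pendant.

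For the ``if'' part, every edge of $G[F]$ is pendant in $G[F]$.
Lemma \ref{lem:pack}, applied to this graph, gives $\hat\gamma(F)=\lvert F\rvert$.
\end{proof}

\section{Concluding remarks}
\label{sec:end}

The proof of Theorem \ref{thm:main} uses the graph only through the two restatements in Lemmas \ref{lem:pack} and \ref{lem:disjoint}.
Take any family of non-empty subsets of a finite player set, and let a coalition earn the largest number of pairwise disjoint members that it contains.
With ``member'' in place of ``star'', the same two paragraphs show that this game is convex if and only if the inclusion-minimal members are pairwise disjoint.
For the source-to-sink paths of a network, this is the unit-capacity case of the characterization in \cite{XZF26}.
For independent set games, it explains why pendant edges appear in the answer: in a simple graph, they provide the only way for one star to lie properly inside another.

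\end{document}
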